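\documentclass[10pt,leqno]{amsart}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\cD}{\mathcal D}\newcommand{\cE}{\mathcal E}\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}\newcommand{\rL}{\mathrm L}\newcommand{\rH}{\mathrm H}
\newcommand{\by}{\mathbf y}\newcommand{\bz}{\mathbf z}\newcommand{\bd}{\mathbf d}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\diam}{diam}
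\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\para}[1]{\par\smallskip\textit{#1.}\quad}

\begin{document}

\title[Subpolynomial Cost for Planar Log-Normal Diffusion]
{Subpolynomial Cost for Unconstrained Optimal Control\\
of Planar Log-Normal Mat\'ern Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present a deterministic method for the optimal control of an elliptic diffusion
problem on the unit square whose coefficient is log-normal with known Mat\'ern
covariance. Suppose that the target is smooth, the cost factor is positive and the
control constraints are inactive. For every Mat\'ern smoothness $\nu>0$, every variance
and every correlation length, we show that the optimal control can be computed to
accuracy $\epsilon$ in $\rL^2$ with $O(\epsilon^{-a})$ operations, for every $a>0$.
Thus neither the Monte Carlo rate, nor any other algebraic rate, nor the memory floor
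of multilevel finite element methods is a property of this problem. The method expands
expectations into configurations of few localized Gaussian atoms. It then sums over the
positions of isolated clusters of atoms by interpolation, which is justified by a complex
deformation of the domain. The result is asymptotic, and no advantage at practical
tolerances is claimed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

Flow through a porous medium is governed by a partial differential equation (PDE) whose
coefficient is known only statistically. In the standard model, the logarithm of the
coefficient is a Gaussian field with Mat\'ern covariance. A control that is fixed before
the medium is revealed has to serve all realizations at once. Computing it combines an
optimization problem, a PDE with a rough coefficient and an integral in infinitely many
variables. We ask how accurately this can be done within given budgets of time and memory.

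Baumgarten and Schneiderhan~\cite{BS} formulate this question as a knapsack problem for
their multilevel stochastic gradient descent (MLSGD) method and study it on the
log-normal Mat\'ern problem in the unit square. On one processor, with time budget
$\mathrm T_0$ and memory budget $\mathrm{Mem}_0$, their Corollary~6.2 reads
\begin{equation}\label{eq:known}
c\,\mathrm{Mem}_0^{-\alpha/\gamma_{\mathrm{Mem}}}<\text{error}\lesssim \mathrm T_0^{-\delta},
\qquad \delta=\min\Big\{\frac12,\frac{\alpha}{2\alpha+\gamma-\beta}\Big\},
\end{equation}
where $\alpha,\beta,\gamma,\gamma_{\mathrm{Mem}}$ are the rates of bias, variance, time
and memory of the finite element (FE) hierarchy. These are the rates of multilevel Monte
Carlo integration~\cite{TSGU,BKS}. Related results on multilevel optimization and on
resource constraints can be found in~\cite{VBV,MNT,BGSV,B26}.

Faster rates are available if the field is smooth enough. They are obtained with
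multilevel quasi-Monte Carlo rules~\cite{HS,GVB}, with sparse polynomial
methods~\cite{BCDM,DNSZ}, and with the multivariate decomposition
method~\cite{KNPSW,NN}. Several of these rely on wavelet-type representations of the
field~\cite{BCM}. Perturbation methods~\cite{BN} are designed for small variances. For a
fixed Mat\'ern field, all cost bounds known to us are of the form $\epsilon^{-a}$ with an
exponent $a>0$ determined by the method and the smoothness $\nu$. This seems natural,
since each realization has only about $\nu$ derivatives and the field has $4^\ell$
relevant variables on the scale $2^{-\ell}$.

We show that for the model problem of~\cite{BS} there is no positive exponent which
limits all methods. The realizations are rough, but their law is the same everywhere.
The $4^\ell$ variables of one scale are translates of each other, and the effect of an
isolated cluster of them depends analytically on its position. The paper makes this
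precise in three steps.

\para{An expansion which converges for every smoothness}
In Section~\ref{sec:expansion}, we approximate an expectation up to $O(e^{-bL})$, $b>0$,
by a combination of Gaussian integrals in $O(L/\log L)$ variables each. This is an
anchored decomposition as in~\cite{KNPSW}, and the small number of variables per term was
observed in~\cite{PW}. The usual convergence proofs sum absolute values and therefore
need $\nu$ to be large. We avoid this by representing complex measures on the real line
by probability measures on the boundary of a strip. Expansions in a Bernoulli parameter,
which we use here, are known in homogenization~\cite{DG}.

\para{Cubature over the positions of clusters}
The expansion has exponentially many terms in $L$. In Sections~\ref{sec:families}
and~\ref{sec:cubature}, we evaluate it with $e^{o(L)}$ operations. As a result
(Theorem~\ref{thm:moments}), moments of linear and quadratic outputs, for data which are
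entire on a rectangle and zero elsewhere, are computed to accuracy $\epsilon$ with
\[
\epsilon^{-C\,\log\log\log(1/\epsilon)/\log\log(1/\epsilon)}
\]
operations and polylogarithmic memory. The grouping of configurations is in the spirit of
well-separated decompositions~\cite{CK}, the fast multipole method~\cite{GR} and Hepp's
sectors~\cite{Hepp}. The analyticity argument is a form of shape holomorphy~\cite{CSZ},
and the individual PDEs are solved by $hp$ elements~\cite{Schwab}.

\para{Optimal control and budgeting}
In Section~\ref{sec:control}, we assume a smooth target, a positive cost factor and
inactive constraints, as in the experiments of~\cite{BS}. We then compute the whole
optimal control with $O(\epsilon^{-a})$ operations for every $a>0$
(Theorem~\ref{thm:control}). In contrast to~\eqref{eq:known}, the attainable error decays
faster than every power of the budgets (Corollary~\ref{cor:budget}). All results are for
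the unit square and use the covariance function itself, not merely samples of the field.

\section{Assumptions and Notations}\label{sec:notation}

Let $\cD=(0,1)^2$. We write $|\cdot|$ for the maximum norm on $\CC^2$ and measure all
distances with it, unless the Euclidean norm $\norm{\cdot}_2$ is indicated. The index
$m\in\{1,2\}$ denotes a coordinate direction with unit vector $e_m$. Let $\by$ be the
continuous centered Gaussian field on $\overline\cD$ with
\begin{equation}\label{eq:matern}
\operatorname{Cov}(x,x')=\frac{\sigma^2}{2^{\nu-1}\Gamma(\nu)}(\kappa r)^\nu K_\nu(\kappa r),
\qquad r=\norm{x-x'}_2,
\end{equation}
where $\sigma,\nu,\kappa>0$ are arbitrary. For $Y\in\rL^\infty(\cD)$, let
$S(Y)f\in\rH^1_0(\cD)$ be the weak solution $u$ of $-\operatorname{div}(e^Y\nabla u)=f$.

\subsection{Optimization Problem}

Let $Z\subseteq\rL^2(\cD)$ be a non-empty set given by pointwise lower and upper bounds,
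which may be infinite.

\begin{problem}[Optimal Control under Uncertainty]\label{prob:ocp}
For a target $\bd$ and a cost factor $\lambda>0$, find the minimizer $\bz^*\in Z$ of
\[
J(\bz)=\tfrac12\,\EE\norm{S(\by)\bz-\bd}_{\rL^2}^2+\tfrac\lambda2\norm{\bz}_{\rL^2}^2 .
\]
\end{problem}

\begin{assumption}\label{ass:ocp}
We have $\bd\in C^\infty(\overline\cD)$ and $\nabla J(\bz^*)=0$, that is,
\begin{equation}\label{eq:optimality}
(\lambda+H)\bz^*=\overline S\bd
\qquad\text{with}\qquad H=\EE[S(\by)^2],\quad \overline S=\EE[S(\by)] .
\end{equation}
\end{assumption}

The second condition holds if $Z=\rL^2(\cD)$. It is also the hypothesis
of~\cite[Corollary~5.4]{BS}. Assumption~\ref{ass:ocp} is only used in
Section~\ref{sec:control}.

\subsection{Approximation}

An \emph{operation} is an arithmetic operation, a comparison, or an evaluation of $\exp$,
$\log$ or the data at a real point. Memory is the number of stored reals. The algorithms
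use no constants other than the model parameters, $\pi$, $\Gamma(\nu)$ and finitely many
rational numbers.

A \emph{box datum} is a function $f=1_Q\tilde f$, where $Q\subseteq\overline\cD$ is an
axis-parallel rectangle with sides $l_1,l_2$, and $\tilde f$ is entire, real on $\RR^2$,
and satisfies $|\tilde f(x+v)|\le1$ for $x\in Q$ and $v\in\CC^2$ with $|v_m|\le l_m$.
Up to a constant factor, polynomials on a rectangle and the target
$\sin(2\pi x_1)\sin(2\pi x_2)$ of~\cite{BS} are box data.

\begin{problem}[Moments]\label{prob:moments}
Given $q\in\NN$ and box data $f,g$, compute $\EE[F(\by)]$ for
\[
F(Y)=\Big(\int_\cD g\;S(Y)f\Big)^q
\qquad\text{or}\qquad
F(Y)=\Big(\int_\cD S(Y)g\;S(Y)f\Big)^q .
\]
\end{problem}

Until Section~\ref{sec:control}, the constants $C,c>0$ depend only on
$\sigma,\nu,\kappa,q$, and they may change from line to line. Let $B_m$ consist of $0$,
$1$ and the $m$-th coordinates of the corners of the two rectangles, so that
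$\#B_m\le6$. We call $V\colon\overline\cD\to\CC^2$ \emph{tangential} if $V_m(x)=0$
whenever $x_m\in B_m$.

\begin{lemma}[Complex Deformation]\label{lem:transport}
There is $c_V>0$ with the following property. For every tangential $V$ with Lipschitz
constant at most $c_V$ and every $\tilde Y\in\rL^\infty(\cD;\CC)$ with
$|\Im\tilde Y|\le1$, there are $\tilde u\in\rH^1_0(\cD;\CC)$ and $\tilde F\in\CC$ with
\begin{equation}\label{eq:growth}
\norm{\tilde u}_{\rH^1}\le Ce^{\norm{\Re\tilde Y}_\infty},
\qquad |\tilde F|\le Ce^{2q\norm{\Re\tilde Y}_\infty},
\end{equation}
which depend holomorphically on $(V,\tilde Y)\in W^{1,\infty}\times\rL^\infty$. If $V$ and
$Y$ are real and $\tilde Y=Y\circ(\mathrm{id}+V)$, then
$\tilde u=(S(Y)f)\circ(\mathrm{id}+V)$ and $\tilde F=F(Y)$.
\end{lemma}

\begin{proof}
Put $j_V=\det(\mathrm I+\nabla V)$,
$A_V=j_V(\mathrm I+\nabla V)^{-1}(\mathrm I+\nabla V)^{-\top}$ and
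$f_V=1_Q\tilde f(\cdot+V)$. Since $|V_m(x)|\le c_V\dist(x_m,B_m)$, we have $|f_V|\le1$.
Define $\tilde u$ by
\begin{equation}\label{eq:transported}
\int_\cD e^{\tilde Y}A_V\nabla\tilde u\cdot\nabla w=\int_\cD j_Vf_V\,w
\qquad\text{for all }w\in\rH^1_0(\cD).
\end{equation}
For small $c_V$, the matrix $A_V-\mathrm I$ has spectral norm at most $\frac14$. As
$\cos1>\frac12$, the form is coercive with constant
$\frac14e^{-\norm{\Re\tilde Y}_\infty}$. Define $g_V$ and the corresponding solution
$\tilde u'$ in the same way, and let $\tilde F$ be the $q$-th power of
$\int j_Vg_V\tilde u$ or of $\int j_V\tilde u'\tilde u$. The Lax--Milgram lemma gives
\eqref{eq:growth}, and holomorphy follows from that of operator inversion. For real $V$,
the map $\mathrm{id}+V$ is a small Lipschitz perturbation of the identity which preserves
the sign of $x_m-\beta$ for each $\beta\in B_m$. Hence it is a bi-Lipschitz bijection of
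$\overline\cD$ which maps both rectangles onto themselves. A change of variables gives
the last claim.
\end{proof}

In particular, $V=0$ extends $F$ holomorphically to $|\Im Y|\le1$.

\subsection{Representation of the Field}

For $v\in\CC^2$ write $v^2=v_1^2+v_2^2$, and let
\begin{equation}\label{eq:kernel}
\mathsf k(x,w,t)=c_{\mathrm M}\,t^{\nu-3/2}\exp\Big(-\frac{\kappa^2t^2}4-\frac{(x-w)^2}{t^2}\Big),
\qquad c_{\mathrm M}^2=\frac{2^{2-\nu}\sigma^2\kappa^{2\nu}}{\pi\Gamma(\nu)} .
\end{equation}
Integrating first in $w$ and then using the integral representation of $K_\nu$, we get
\begin{equation}\label{eq:factorization}
\begin{split}
\int_0^\infty\!\!\int_{\RR^2}\mathsf k(x,w,t)\,\mathsf k(x',w,t)\,dw\,dt
&=\frac{\pi c_{\mathrm M}^2}2\int_0^\infty t^{2\nu-1}e^{-\kappa^2t^2/2-r^2/(2t^2)}\,dt\\
&=\operatorname{Cov}(x,x').
\end{split}
\end{equation}
Let $\mathsf P_\alpha$, $\alpha\in\NN_0^3$, be the orthonormal Legendre polynomials on
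$R=[0,1]^2\times[1,2]$. For $j\in\ZZ$ and $n\in\RR^2$, we define the \emph{atom}
\begin{equation}\label{eq:atom}
\psi_{j,n,\alpha}(x)=c_{\mathrm M}2^{-\nu j}\!\int_R t^{\nu-\frac32}
\exp\Big(\!-\frac{\kappa^2t^2}{4^{j+1}}-\frac{(2^jx-n-w)^2}{t^2}\Big)
\mathsf P_\alpha(w,t)\,dw\,dt .
\end{equation}
It is an entire function of $x$. The boxes $2^{-j}((n,0)+R)$ with $n\in\ZZ^2$ tile
$\RR^2\times(0,\infty)$. So the atoms with $n\in\ZZ^2$ are the coefficients of
$\mathsf k(x,\cdot,\cdot)$ in an orthonormal basis.

Let $\ell=\max\{j,0\}$ and $h=2^{-\ell}$, and let $n'$ be the Euclidean projection of $n$
onto $[0,2^\ell-1]^2$. The \emph{host} of the atom is the square
$h(n'+[0,1]^2)\subseteq\overline\cD$, with level $\ell$, side $h$ and center $o$. Its
\emph{label} is $(\ell-j,\,n-n',\,\alpha)$, and its \emph{weight} is
$1+\ell+\norm{\text{label}}_1$.

\begin{lemma}\label{lem:atom}
There are $b,c_0>0$ such that every atom $\psi$ satisfies
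\begin{equation}\label{eq:atom-bound}
|\psi(x+v)|\le Ce^{-4b\cdot\mathrm{weight}}\,e^{-|x-o|/h}
\qquad\text{for }x\in\overline\cD,\ v\in\CC^2,\ |v|\le c_0\varrho,
\end{equation}
where $\varrho=h+|x-o|$. The difference $|\psi(x+v)-\psi(x)|$ obeys the same bound with
the additional factor $|v|/\varrho$.
\end{lemma}

\begin{proof}
Let $x^\circ=2^jx-n$. Checking each coordinate shows $|x-o|/h\le|x^\circ|+1$ and
$|n-n'|\le|x^\circ|+1$. Hence $|2^jv|\le c_0(|x^\circ|+2)$. If $c_0$ is small and $(w,t)$
is a complex point within distance $c_0$ of $R$, then $\Re t^2\ge\frac12$ and
\[
\Re\big((x^\circ+2^jv-w)^2/t^2\big)\ge\tfrac18|x^\circ|^2-C .
\]
The Legendre coefficients of a bounded holomorphic function decay exponentially, so
\[
|\psi(x+v)|\le C\,2^{-\nu j}e^{-\kappa^24^{-j}/8}\,e^{-c\norm{\alpha}_1}\,e^{-|x^\circ|^2/8}.
\]
Here $2^{-\nu j}e^{-\kappa^24^{-j}/8}\le Ce^{-c|j|}$ and
$e^{-|x^\circ|^2/8}\le Ce^{-\norm{n-n'}_1-|x-o|/h}$, which gives \eqref{eq:atom-bound}.
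The last claim is the Schwarz lemma on the complex line through $v$.
\end{proof}

Let $\cI$ be the set of all pairs $i$ of a dyadic square in $\overline\cD$ and a label in
$\ZZ^6$. We call the square the host of $i$ and write $h_i$, $o_i$, $|i|$ for its side,
its center and the weight. Let $\psi_i$ be the atom with $n\in\ZZ^2$ which has this host
and label, and let $\psi_i=0$ if there is none. Summing first over the squares of one
level, we find
\begin{equation}\label{eq:local-sum}
\#\{i\colon|i|\le N\}\le e^{CN},
\qquad \sup_x\sum_{i\in\cI}e^{-b|i|}e^{-|x-o_i|/(2h_i)}\le C .
\end{equation}
In particular, $C_1\coloneqq\sup_{x\in\overline\cD}\sum_ie^{3b|i|}|\psi_i(x)|$ is finite.
For independent standard normal $\xi_i$, we have $\sup_ie^{-b|i|}|\xi_i|<\infty$ almost
surely, so $\sum_i\xi_i\psi_i$ converges uniformly. By \eqref{eq:factorization} and
Parseval's identity it has the covariance \eqref{eq:matern}, and we may take
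\begin{equation}\label{eq:series}
\by=\sum_{i\in\cI}\xi_i\psi_i .
\end{equation}

\section{Sparse Expansion}\label{sec:expansion}

A \emph{configuration} is a finite set $I\subset\cI$, and its weight is
$|I|=\sum_{i\in I}|i|$. Let $L$ be a large integer and $\cC_L=\{I\colon|I|\le L\}$. Set
\begin{equation}\label{eq:coefficients}
F_I=\EE\Big[F\Big(\sum_{i\in I}\xi_i\psi_i\Big)\Big],
\qquad c_I=\sum_{I\subseteq I'\in\cC_L}(-1)^{\#(I'\setminus I)} .
\end{equation}
Then $c_I$ is the sum of the coefficients of degree at most $L$ of the polynomial
$z^{|I|}\prod_{i\notin I,\,|i|\le L}(1-z^{|i|})$. So $c_I$ depends only on the weights of
the indices in $I$, and collecting equal factors, it can be computed with $L^C$
operations. For large $a$, \eqref{eq:local-sum} gives
$e^{-aL}\#\cC_L\le\prod_i(1+e^{-a|i|})\le C$. Hence
\begin{equation}\label{eq:total-mass}
\sum_{I\in\cC_L}|c_I|\le(\#\cC_L)^2\le e^{C_2L}
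\end{equation}
for some constant $C_2$. The next lemma captures the cancellation in this expansion.

\begin{lemma}\label{lem:strip}
Let $\xi$ be standard normal, $\rho>0$ and $p\in\CC$ with
$|p|\,\EE[e^{\pi|\xi|/(2\rho)}-1]\le1$. There is a probability measure $\tilde\mu$ on the
lines $\Im\zeta=\pm\rho$ such that $\int e^{|\Re\zeta|/\rho}d\tilde\mu$ is bounded by an
absolute constant and
\[
(1-p)\varphi(0)+p\,\EE[\varphi(\xi)]=\int\varphi\,d\tilde\mu
\]
for all $\varphi$ which are holomorphic near $\{|\Im\zeta|\le\rho\}$ and
$O(e^{|\Re\zeta|/\rho})$ on this strip.
\end{lemma}

\begin{proof}
The map $\omega=\tanh(\pi\zeta/(4\rho))$ takes the open strip onto the unit disc, and
$e^{|\Re\zeta|/\rho}\le(4/|1-\omega^2|)^{2/\pi}$. Since $2/\pi<1$, this bound has uniformly
bounded means over circles around $0$. So $\varphi$, as a function of $\omega$, belongs to
the Hardy space $H^1$. Let $\omega_0\in(-1,1)$ be the image of $\xi$, and put
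$\Theta(\omega)=\EE[\omega_0/(\omega-\omega_0)]$ for $|\omega|=1$. Then
\[
|\Theta|\le\EE\frac{|\omega_0|}{1-|\omega_0|}=\tfrac12\,\EE\big[e^{\pi|\xi|/(2\rho)}-1\big].
\]
With the normalized arc length $d\mathsf m$, Cauchy's formula gives
$\EE[\varphi(\xi)]-\varphi(0)=\int\varphi\,\Theta\,d\mathsf m$. The conjugate
$\overline\Theta=\EE[\omega_0\omega/(1-\omega_0\omega)]$ extends to a bounded holomorphic
function on the disc which vanishes at $0$, so
$\int\varphi\,\overline\Theta\,d\mathsf m=0$. Therefore
$d\tilde\mu=(1+2\Re(p\Theta))\,d\mathsf m$ satisfies the identity. Its density lies in
$[0,2]$, which gives the moment bound, and $\varphi=1$ shows that its mass is one.
\end{proof}

\begin{lemma}[Truncation]\label{lem:truncation}
We have $\big|\EE[F(\by)]-\sum_{I\in\cC_L}c_IF_I\big|\le Ce^{-bL}$.
\end{lemma}

\begin{proof}
Let $N\ge L$ and $\cI_N=\{i\colon|i|\le N\}$. For $z\in\CC$, consider the complex measures
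$\mu_i=(1-z^{|i|})\delta_0+z^{|i|}\mathcal N(0,1)$ and the polynomial
\[
P_N(z)=\int F\Big(\sum_{i\in\cI_N}\zeta_i\psi_i\Big)\prod_{i\in\cI_N}d\mu_i(\zeta_i)
=\sum_{I\subseteq\cI_N}F_I\,z^{|I|}\!\!\prod_{i\in\cI_N\setminus I}\!(1-z^{|i|}).
\]
Its coefficients of degree at most $L$ add up to $\sum_{\cC_L}c_IF_I$. We claim that
$|P_N(z)|\le C$ for $|z|\le e^b$, uniformly in $N$.

Let $\rho_i=e^{2b|i|}/(4qC_1)$. If $|\Im\zeta_i|\le\rho_i$ for all $i$, the field has
imaginary part at most $\frac14$, and \eqref{eq:growth} gives
\begin{equation}\label{eq:majorant}
\Big|F\Big(\sum_i\zeta_i\psi_i\Big)\Big|\le Ce^{X/2},
\qquad X=\sup_ie^{-b|i|}X_i,\quad X_i=|\Re\zeta_i|/\rho_i .
\end{equation}
Since $|z|^{|i|}\,\EE[e^{\pi|\xi|/(2\rho_i)}-1]\le Ce^{-b|i|}$, Lemma~\ref{lem:strip}
applies to all $i$ outside a fixed finite set. For these $i$, we replace $\mu_i$ by the
probability measure $\tilde\mu_i$, one variable at a time. For the remaining $i$, we use
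$|\mu_i|\le C(\delta_0+\mathcal N(0,1))$. Thus $|P_N(z)|\le C\,\EE[e^{X/2}]$ under a
probability measure with $\EE[e^{X_i}]\le C$ for all $i$. For $s\ge1$,
\eqref{eq:local-sum} yields
\[
\PP(X>s)\le C\sum_i\exp\big(-se^{b|i|}\big)\le Ce^{-s},
\]
which proves the claim.

By Cauchy's estimate, the coefficients of degree above $L$ contribute at most $Ce^{-bL}$
to $P_N(1)$. Finally, $P_N(1)\to\EE[F(\by)]$ by \eqref{eq:series} and dominated
convergence, because the same tail bound for $X$ holds when $\zeta_i=\xi_i$.
\end{proof}

\para{Counting}
By \eqref{eq:local-sum}, at least half of the indices of a configuration $I$ have weight
at least $c\log\#I$. Hence
\begin{equation}\label{eq:few}
\#I\le CK\quad\text{for }I\in\cC_L,\qquad\text{where }K=L/\log L .
\end{equation}
We will bound the cost by powers of
\[
\cE=(\log L)^K=\exp\big(L\log\log L/\log L\big)=e^{o(L)} .
\]
Two elementary rules are used repeatedly.
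\begin{enumerate}
\item[(C1)] There are at most $\cE^C$ strings of $O(K)$ integers with absolute sum $O(L)$.
\item[(C2)] A product of $O(K)$ numbers, each at least one, whose sum is at most
$L(\log L)^{O(1)}$, is at most $\cE^C$.
\end{enumerate}
The first follows from $\binom{a+a'}{a'}\le(e(a+a')/a')^{a'}$. The second is the inequality
of arithmetic and geometric means, after padding with ones to at least $K$ factors.
Note that a factor $L^c$ per index would already cost $e^{cL}$. This excludes tensor
product rules, and it forbids enumerating the orderings of a configuration.

\section{Families of Configurations}\label{sec:families}

We now partition $\cC_L$ into few families, within which isolated clusters slide
independently of each other. Let $I\in\cC_L$ be non-empty. A dyadic square is
\emph{occupied} if it contains the host of an index in $I$. Two occupied squares of the
same level are adjacent if they intersect, and the connected components are called
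\emph{groups}. Different groups of level $\ell$ have distance at least $2^{-\ell}$. Each
group of level $\ell+1$ lies in exactly one group of level $\ell$, so the groups form a
tree with root $\overline\cD$ and at most $|I|\le L$ vertices.

A group is \emph{thin} if it fits into a block of $2\times2$ squares, none of its squares
is a host, and it has exactly one child. A \emph{neck} of length $k\ge0$ is a maximal path
$G_0,\dots,G_k$ of thin groups, listed from coarse to fine.

\begin{lemma}\label{lem:thin}
The groups which are not thin contain at most $C\,\#I$ squares in total, and there are at
most $C\,\#I$ necks.
\end{lemma}

\begin{proof}
At most $\#I$ groups contain a host. Every leaf does, so at most $\#I$ groups have several
children. It remains to count the squares in groups which do not fit into a $2\times2$
block. Call an occupied square of level $\ell$ \emph{paired} if its center has distance
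exactly $2\cdot2^{-\ell}$ from the center of another occupied square of this level, and
let $t_\ell$ be the number of these squares. By connectedness, in a group that does not
fit into a block, either all squares are paired, or there are at most nine squares and one
of them is paired. So it suffices to bound $\sum_\ell t_\ell$.

For $\ell\in\ZZ$, let $n_\ell\le\#I$ be the largest size of a set of centers $o_i$ with
mutual distances at least $2^{-\ell}$. Select at least $t_\ell/64$ paired squares whose
positions agree modulo $8$. For each of them, choose a center $o$ in the square and a
center $o'$ in its partner. Then $|o-o'|\le3\cdot2^{-\ell}$, and all chosen points have
mutual distances at least $2^{-\ell}$. Now take a set realizing $n_{\ell-3}$. For each
pair, at most one of its points is closer than $2^{-\ell}$ to $o$ or $o'$. Removing these
points and adding the pairs shows $n_\ell\ge n_{\ell-3}+t_\ell/64$. Hence
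$\sum_\ell t_\ell\le192\,\#I$.

Finally, the child of the last group of a neck is not thin, and it determines the neck.
\end{proof}

\begin{lemma}[Families]\label{lem:families}
The non-empty configurations in $\cC_L$ can be partitioned into at most $\cE^C$ families,
which can be listed with $\cE^C$ operations. A family has a reference member $I$ and at
most $CK$ \emph{moves} $p$. A move consists of a direction $m_p$, a non-empty set
$I_p\subseteq I$ and a finite arithmetic progression $T_p$ from $0$ to $r_p>0$. The members
correspond bijectively to $\tau\in\prod_pT_p$. They arise from $I$ by keeping the labels
and translating the host of $i$ and the function $\psi_i$ by
\begin{equation}\label{eq:shift}
\Delta_i(\tau)=\sum_{p\colon i\in I_p}\tau_p\,e_{m_p}.
\end{equation}
For every member, with its own centers $o_i$, there are sets $E_p\subseteq\overline\cD$
such that:
\begin{enumerate}
\item[(M1)] $\diam E_p\le2r_p$, and every $i\in I_p$ has $o_i\in E_p$ and $h_i\le r_p$.
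\item[(M2)] Every $i\notin I_p$ has $h_i>r_p$ or $\dist(o_i,E_p)\ge r_p$.
\item[(M3)] $E_p$ has distance at least $r_p$ from the lines $x_{m_p}\in B_{m_p}$.
\item[(M4)] For $0<r\le r'$, a square of side $r'$ meets $E_p$ for at most $C(r'/r)^2$
moves with $r\le r_p<2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first forget the positions of the ends of the necks, then describe their ranges, and
finally split these ranges near the lines $x_m\in B_m$.

\para{(i)}
The \emph{skeleton} of a configuration is its tree of groups without the inner groups
$G_1,\dots,G_{k-1}$ of the necks. It records the level of each remaining group, its shape
up to translation, and the labels hosted by each of its squares. It also records the
position of each child relative to its parent, except within necks. What is forgotten is,
for each neck with $k\ge1$, the position of $G_k$ relative to $G_0$.

Traverse the skeleton depth first, ordering siblings and squares lexicographically. For
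each neck write down its length and the shape of $G_k$. For each remaining square write
down the number of its labels and the labels themselves. Unless the square lies in the
first group of a neck with $k\ge1$, also write down which of its four quarters are
occupied. This string determines the skeleton. By Lemma~\ref{lem:thin} and \eqref{eq:few},
it has $O(K)$ entries, and their absolute sum is $O(L)$. So there are at most $\cE^C$
skeletons by (C1).

\para{(ii)}
Consider a neck with $k\ge1$. Let $a\in\ZZ^2$ be the position of the lower left corner of
the bounding box of $G_k$ relative to that of $G_0$, in units of the side of the squares
of $G_k$. Let $w_m\in\{1,2\}$ be the width of $G_k$ in squares. If $G_0$ has width one in
direction $m$, then $a_m\in\{0,\dots,2^k-w_m\}$. If it has width two, then $w_m=2$ and
$a_m=2^k-1$.

Conversely, translate $G_k$, together with all hosts in it, to any position $a$ in these
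ranges. The dyadic grids on the level of $G_k$ and on all finer levels are invariant under
this translation. The occupied squares on the level of $G_0$ and on all coarser levels do
not change. On each intermediate level, the occupied squares within $G_0$ fit into a
$2\times2$ block and are not hosts. Everything that moves stays in $G_0$, so it is never
adjacent to a square outside $G_0$. Hence the skeleton is unchanged. The configurations
with a given skeleton thus correspond bijectively to a product of integer intervals, two
for each neck with $k\ge1$. To list the skeletons, we run through all strings, try to build
one configuration from each, and keep the string if this configuration lies in $\cC_L$ and
reproduces it.

\para{(iii)}
Fix $m$ and process the necks from coarse to fine. Suppose that the $m$-th intervals of all
necks above the current one have been reduced to single values. Then the $m$-th coordinate
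of $G_0$ is known. We bisect the interval of $a_m$ until each piece is a single value or
satisfies the following condition: as $a_m$ runs through the piece, the projection of $G_k$
onto the $m$-th axis sweeps out an interval whose length is at most its distance from
$B_m$. Only $O(1)$ pieces are bisected in each generation, so we obtain $O(k+1)$ pieces.
If instead some neck above has a piece with several values, we do not split. Then $G_0$
stays within the interval swept out by the first such neck. Since $\sum(k+1)\le L$, rule
(C2) shows that each skeleton is split into at most $\cE^C$ products of intervals. These
are the families.

\para{(iv)}
Each interval with several values defines a move. Here $E_p$ is the union of the squares of
$G_k$, the set $I_p$ consists of the indices whose hosts lie in these squares, and $r_p$ is
the distance between the extreme positions. So $r_p$ lies between the sides of the squares
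of $G_k$ and of $G_0$. This gives (M1), and (M3) follows from (iii). If $i\notin I_p$ and
$h_i\le r_p$, the host of $i$ lies in another group on the level of $G_0$, which gives (M2).

Consider two moves with the same direction and ranges in $[r,2r)$. If one neck were below
the other, their ranges would differ by a factor of at least two. So the necks lie in
different branches, and their sets $E_p$ have distance at least $r$. This gives (M4).

Lastly, whether a square and a label belong to an atom depends only on the label, the level
and the sides of $\cD$ which the square touches. By (M3), a host touches the same sides in
all members and never moves normal to them. By \eqref{eq:atom}, $\psi_i$ is therefore
translated together with its host.
\end{proof}

\section{Cluster Cubature}\label{sec:cubature}

The coefficient $c_I$ is constant on each family, so it remains to sum $F_I$ over its
members. We describe the method in Section~\ref{subsec:algorithm} and bound its error and
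cost in Section~\ref{subsec:analysis}.

\subsection{Algorithm}\label{subsec:algorithm}

Algorithm~\ref{alg:cubature} uses $\Lambda=\log L$, an interpolation degree
$M=\lceil C_ML\rceil$, and constants $C_\sharp$, $C_\xi$, $\eta\in(0,1]$ and $C_M$. They
are chosen in this order in the analysis.

\para{The Cubature function}
Fix a family. We cover the ball $\norm{\xi}_2^2\le C_\xi L$ in $\RR^I$ by the
\emph{amplitude boxes} $\xi^0+[0,\eta)^I$, $\xi^0\in\eta\ZZ^I$, which meet it. By (C1),
there are at most $\cE^C$ of them. For each box, the numbers $A_i=1+|\xi_i^0|$ satisfy
\begin{equation}\label{eq:energy}
\sum_{i\in I}A_i^2\le CL
\end{equation}
with $C$ independent of $\eta$. Near an atom with a large amplitude, positions have to be
resolved more finely. We write $i\sim p$ if $r_p\le4\Lambda h_i$ and, in the reference
member, $\dist(o_i,E_p)\le C_\sharp\Lambda h_i$. Set
\begin{equation}\label{eq:resolution}
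N_p=\max\big(\{1\}\cup\{A_ir_p/h_i\colon i\sim p\}\big),
\qquad \vartheta_p=\frac{\eta\,r_p}{\Lambda N_p}.
\end{equation}
We split $T_p$ into at most $1+r_p/\vartheta_p$ consecutive progressions of diameter at most
$\vartheta_p$. A \emph{cell} consists of an amplitude box and one such progression for each
move.

\para{The CellSum function}
Let $\tau^0_p$ be the first points of the progressions of a cell, and let $D\le CK$ be the
number of indices plus the number of moves. For $s\in[0,1]^D$, we put
$\xi_i=\xi_i^0+\eta s_i$ and $\tau_p=\tau_p^0+\vartheta_ps_p$, and
\begin{equation}\label{eq:integrand}
\Phi(s)=F\Big(\sum_{i\in I}\xi_i\,\psi_i\big(\cdot-\Delta_i(\tau)\big)\Big)
\prod_{i\in I}\frac{e^{-\xi_i^2/2}}{\sqrt{2\pi}} .
\end{equation}
We replace $\Phi$ by its Newton interpolant of total degree $M$,
\begin{equation}\label{eq:newton}
\Pi\Phi(s)=\sum_{\norm{\beta}_1\le M}\Phi[\beta]\,\prod_{l=1}^D\,\prod_{0\le a<\beta_l}\Big(s_l-\frac aM\Big),
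\end{equation}
where $\beta\in\NN_0^D$ and $\Phi[\beta]$ is the tensor divided difference on the nodes
$\beta'/M$, $0\le\beta'\le\beta$. Each term is a product of univariate polynomials. So it
can be integrated over the amplitude box and, by the formulas for sums of powers, summed
over the progressions with $L^C$ operations. The progressions themselves, which may be
exponentially long, are never traversed.

\begin{algorithm}[ht]
\caption{Cluster Cubature}\label{alg:cubature}
\begin{align*}
&\texttt{function Cubature}(F,L)\colon\\[-1mm]
&\quad\begin{cases}
\mathrm Q\leftarrow c_\emptyset\,F(0)\\
\texttt{for each}\text{ family of Lemma~\ref{lem:families}, with reference member }I\colon\\
\quad\texttt{for each}\text{ amplitude box and each cell, cf.~\eqref{eq:resolution}}\colon\\
\quad\quad \mathrm Q\leftarrow \mathrm Q+c_I\cdot\texttt{CellSum}(\text{cell})\\
\texttt{return }\mathrm Q
\end{cases}\\[1mm]
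&\texttt{function CellSum}(\text{cell})\colon\\[-1mm]
&\quad\begin{cases}
\text{// All values of $F$ are computed by Lemma~\ref{lem:solver}}\\
\Pi\Phi\leftarrow\eqref{eq:integrand},\ \eqref{eq:newton}\\
\texttt{return }\sum_{\tau\text{ in the cell}}\int_{\xi^0+[0,\eta)^I}\Pi\Phi\,d\xi
\end{cases}
\end{align*}
\end{algorithm}

\subsection{Analysis}\label{subsec:analysis}

The key step is Lemma~\ref{lem:holomorphy}, which shows that $\Phi$ is holomorphic on a
polydisc whose radius is independent of $L$. It rests on a deformation of $\cD$ which carries
all clusters along at once. Fix any member of a family. For complex $\tau_p$, let
$\theta=\max_p|\tau_p|/r_p$ and
\begin{equation}\label{eq:field}
V=\sum_p\tau_p\,\chi_p\,e_{m_p},
\qquad \chi_p(x)=\min\big\{1,\big(2-4\dist(x,E_p)/r_p\big)_+\big\}.
\end{equation}
The displacement relative to the atom $i$ is
\begin{equation}\label{eq:relative}
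v_i(x)=V(x)-\Delta_i(\tau)=\sum_p\tau_p\big(\chi_p(x)-1_{i\in I_p}\big)e_{m_p}.
\end{equation}

\begin{lemma}\label{lem:moves}
\begin{enumerate}
\item[(a)] The field $V$ is tangential, with Lipschitz constant at most $C\theta$.
\item[(b)] Let $\varrho_i=h_i+|x-o_i|$. The moves with a non-zero term in
\eqref{eq:relative} satisfy $r_p\le4\varrho_i$ and $\dist(o_i,E_p)\le2\varrho_i$. For each
$r$, at most $C$ of them have $r_p\in[r,2r)$. In particular,
$|v_i(x)|\le C\theta\varrho_i$.
\item[(c)] Let $C_\sharp$ be large enough. If $r_p\le4\Lamb h_i$ and
$\dist(o_i,E_p)\le2\Lambda h_i$ in some member, then $i\sim p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The field is tangential by (M3). The function $\chi_p$ is $4/r_p$-Lipschitz, and its
gradient vanishes unless $r_p/4\le\dist(x,E_p)\le r_p/2$. Suppose that $x$ satisfies this
for $p$ and $p'$ with $r_{p'}<r_p/10$. For $i\in I_{p'}$, (M1) gives $h_i\le r_p$ and
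$|x-o_i|\le\frac52r_{p'}<r_p/4$. Hence $0<\dist(o_i,E_p)<r_p$, contradicting (M1) if
$i\in I_p$ and (M2) otherwise. So all ranges involved at $x$ agree up to a factor $10$, and
(M4) bounds their number.

(b) Suppose that the term of $p$ is non-zero. If $i\in I_p$, then $o_i\in E_p$ and
$|x-o_i|\ge\dist(x,E_p)>r_p/4$. If $i\notin I_p$, then $\dist(x,E_p)<r_p/2$, and (M2) gives
$r_p<h_i$ or $|x-o_i|\ge r_p/2$. Both bounds follow in either case. Moreover, $E_p$ lies
within distance $r_p$ of $x$ or of $o_i$, so (M4) bounds the number of moves with
$r_p\in[r,2r)$. A geometric sum gives the estimate for $v_i$.

(c) Choose $i'\in I_p$. In the given member, $|o_i-o_{i'}|\le10\Lambda h_i$ and
$h_{i'}\le4\Lambda h_i$. The reference member is reached by some $\tau$ with $\theta\le1$.
By (b),
\[
|\Delta_i(\tau)-\Delta_{i'}(\tau)|\le|v_i(o_{i'})|+|v_{i'}(o_{i'})|\le C\Lambda h_i .
\]
So $\dist(o_i,E_p)\le|o_i-o_{i'}|\le C\Lambda h_i$ in the reference member.
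\end{proof}

\begin{lemma}\label{lem:cells}
The total number of cells is at most $\cE^C$.
\end{lemma}

\begin{proof}
Fix a family, an amplitude box and an index $i$. By (M4), at most $C(\Lambda h_i/r)^2$
moves with $i\sim p$ have $r_p\in[r,2r)$. Their contribution to
$\sum_p(A_ir_p/h_i)^2$ is at most $C\Lambda^2A_i^2$. Only
$h_i/A_i<r_p\le4\Lambda h_i$ matters in \eqref{eq:resolution}. Since $A_i\le C\sqrt L$,
these values are covered by $C\Lambda$ dyadic intervals. With \eqref{eq:energy}, we get
\begin{equation}\label{eq:planar}
\sum_pN_p\le\sum_pN_p^2\le CK+C\Lambda^3\sum_iA_i^2\le C\Lambda^3L .
\end{equation}
Rule (C2) gives $\prod_p(1+\Lambda N_p/\eta)\le\cE^C$. The numbers of families and of
amplitude boxes obey the same bound.
\end{proof}

\begin{lemma}[Holomorphy on a Cell]\label{lem:holomorphy}
If $\eta$ is small enough, then for every cell, $\Phi$ extends holomorphically to the
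polydisc $\max_l|s_l|\le5$, where $|\Phi|\le e^{C\sqrt L}$.
\end{lemma}

\begin{proof}
We use the member $\tau^0$ as the base point. So in this proof, $\psi_i$, $o_i$ and $E_p$
refer to that member, and $\tau_p=\vartheta_ps_p$. The constants are independent of $\eta$.
On the polydisc, $\theta\le5\eta$ and $|\xi_i-\xi_i^0|\le5\eta$. For small $\eta$,
Lemma~\ref{lem:moves} shows that $V$ from \eqref{eq:field} is admissible in
Lemma~\ref{lem:transport}, and that $|v_i(x)|\le c_0\varrho_i$. Put
\[
\tilde Y(x)=\sum_i\xi_i\,\psi_i\big(x+v_i(x)\big),
\qquad Y^0=\sum_i\xi_i^0\psi_i .
\]
The field $Y^0$ is real, and $\norm{Y^0}_\infty\le C\sqrt L$ by \eqref{eq:local-sum} and
\eqref{eq:energy}. Lemma~\ref{lem:atom} gives
\begin{equation}\label{eq:difference}
|\tilde Y(x)-Y^0(x)|\le C\sum_ie^{-4b|i|}e^{-\varrho_i/h_i}
\Big(\eta+\frac{A_i|v_i(x)|}{\varrho_i}\Big).
\end{equation}

If $\varrho_i\ge\Lambda h_i$, then $A_i\le Ce^{\Lambda/2}\le Ce^{\varrho_i/(2h_i)}$, and the
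bracket is at most $C\eta\,e^{\varrho_i/(2h_i)}$. If $\varrho_i<\Lambda h_i$, then every
move contributing to $v_i(x)$ has $i\sim p$ by Lemma~\ref{lem:moves}(b) and (c). For such
a move, \eqref{eq:resolution} gives $|\tau_p|\le5\eta\Lambda^{-1}\min\{r_p,h_i/A_i\}$.
Summing over the dyadic intervals below $4\Lambda h_i$, we get
\[
|v_i(x)|\le\frac{C\eta}\Lambda\,\frac{h_i}{A_i}\,\big(1+\log(4\Lambda A_i)\big)
\le C\eta\,\frac{h_i}{A_i},
\]
and the bracket is at most $C\eta$. By \eqref{eq:local-sum}, the right-hand side of
\eqref{eq:difference} is therefore at most $C\eta$, which is less than one for small $\eta$.

So Lemma~\ref{lem:transport} defines a holomorphic function $s\mapsto\tilde F$ bounded by
$e^{C\sqrt L}$. For real $s$, we have $\tilde Y=Y\circ(\mathrm{id}+V)$, where $Y$ is the
field in \eqref{eq:integrand}, and hence $\tilde F=F(Y)$. The Gaussian factors are entire,
and their modulus on the polydisc is at most one for small $\eta$.
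\end{proof}

The fields at the nodes consist of few atoms. Unlike realizations of $\by$, they admit a
solver with polylogarithmic cost.

\begin{lemma}[Solver]\label{lem:solver}
Let $Y=\sum_i\xi_i\psi_i$ be a real combination of at most $L$ atoms $\psi_{j,n,\alpha}$ with
$n\in\RR^2$, $|j|\le L$, $\norm{\alpha}_1\le L$ and $\sum_i|\xi_i|\le L$. For large $L$, the
value $F(Y)$ can be computed up to $e^{-L^2}$ with $L^C$ operations.
\end{lemma}

\begin{proof}
We construct a geometric mesh, prove analytic bounds on it, and apply the Galerkin method.

\para{(i)}
By Lemma~\ref{lem:atom}, $\norm Y_\infty\le CL$ and $\norm{\nabla Y}_\infty\le CL2^L$. The
state $u=S(Y)f$ solves $-\Delta u=e^{-Y}f+\nabla Y\cdot\nabla u$. Odd reflection gives a
Poisson problem on a torus. The $W^{2,2}$ estimate, followed by the $W^{2,4}$ estimate and
the Sobolev embeddings, yields $\norm{\nabla u}_\infty\le e^{CL}$.

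Let $B_m'$ consist of $B_m$ and the $m$-th coordinates of the centers $o_i$. Call an interval
$T$ \emph{regular} if $|T|\le L^{-2}\dist(T,B'_m)$. In each direction, bisect $[0,1]$ until
every interval is regular or has length $2^{-L^3}$, and merge adjacent intervals which are
not regular. This gives at most $L^C$ intervals, and those which are not regular have total
length at most $L^C2^{-L^3}$.

\para{(ii)}
Let $T_1\times T_2$ be a product of regular intervals, $d_m=\dist(T_m,B'_m)$, and
\[
V_m(x)=\zeta_m\min\{\dist(x_m,B_m'),\,d_m\},\qquad \zeta\in\CC^2,\quad|\zeta|\le c/L .
\]
This field is tangential, and $|V(x)|\le|\zeta|\,|x-o_i|$ for all $i$. So
Lemma~\ref{lem:atom} gives $|Y(x+V(x))-Y(x)|\le1$ if $c$ is small. By
Lemma~\ref{lem:transport}, $\tilde u$ is holomorphic in $\zeta$ and bounded by $e^{CL}$ in
$\rH^1$. For real $\zeta$, it equals $u(x_1+\zeta_1d_1,x_2+\zeta_2d_2)$ on $T_1\times T_2$.
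Cauchy's estimate and $d_m\ge L^2|T_m|$ show
\[
\norm{\partial^\beta u}_{\rL^2(T_1\times T_2)}\le e^{CL}\beta!\prod_m(cL|T_m|)^{-\beta_m},
\qquad\beta\in\NN_0^2 .
\]
After scaling to the unit square, the Sobolev embedding bounds these derivatives uniformly by
$e^{CL^3}\beta!\,(cL)^{-\norm{\beta}_1}$. Hence tensor interpolation of degree $L^4$ at
equidistant nodes, end points included, approximates $u$ on $T_1\times T_2$ up to $e^{-L^4}$
in $W^{1,\infty}$. The same holds for $e^Y$, $f$ and $g$. Indeed, they extend
holomorphically to the points $x+v$ with $x\in T_1\times T_2$ and
$|v_m|\le cL^2|T_m|$, with the bound $e^{CL}$.

\para{(iii)}
Let $X\subset\rH^1_0(\cD)$ consist of the continuous functions which have degree at most
$L^4$ in each variable on each mesh rectangle. Replace $u$ by its linear interpolant across
the non-regular intervals, first in $x_1$ and then in $x_2$. This keeps the gradient below
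$e^{CL}$ and changes $u$ on a set of area at most $L^C2^{-L^3}$. The result depends only on
the values of $u$ on the regular rectangles. Inserting their interpolants from (ii) changes
it by at most $C2^{L^3}e^{-L^4}$ in $W^{1,\infty}$ and gives an element of $X$. Thus
$\dist_{\rH^1}(u,X)\le e^{-cL^3}$.

Let $a_h,f_h,g_h$ be the interpolants of $e^Y,f,g$ on the regular rectangles, and let them be
$1,0,0$ elsewhere. The required values of the atoms are computed up to $e^{-L^5}$ with $L^C$
operations by piecewise polynomial quadrature of the holomorphic integrand in
\eqref{eq:atom}. Then $e^{-CL}\le a_h\le e^{CL}$. The Galerkin system in $X$ with these data
is assembled exactly and solved with $L^C$ operations. By Strang's lemma, its $\rH^1$ error is
at most
\[
e^{CL}\big(\dist_{\rH^1}(u,X)+\norm{(a_h-e^Y)\nabla u}_{\rL^2}+\norm{f-f_h}_{\rL^2}\big)
\le e^{-cL^3}.
\]
We treat $S(Y)g$ likewise and obtain $F(Y)$ up to $e^{CL-cL^3}\le e^{-L^2}$.
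\end{proof}

\begin{theorem}[Error and $\epsilon$-Cost of Cluster Cubature]\label{thm:moments}
Let $\sigma,\nu,\kappa>0$ and $q\in\NN$. There are $C,\epsilon_0>0$ such that for all box
data $f,g$ and all $0<\epsilon<\epsilon_0$, Algorithm~\ref{alg:cubature} with a suitable
$L=O(\log(1/\epsilon))$ solves Problem~\ref{prob:moments} with error at most $\epsilon$. It
is deterministic, takes at most
\begin{equation}\label{eq:cost}
\exp\Big(C\,\frac{\log(1/\epsilon)\,\log\log\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)
=\epsilon^{-o(1)}
\end{equation}
operations, and can be run in memory $(\log(1/\epsilon))^C$.
\end{theorem}

\begin{proof}
We first show that the error is $O(e^{-bL})$ and then count operations. The output has the
form $\sum_{\cC_L}c_I\hat F_I$, where $\hat F_I$ is the sum over the amplitude boxes of the
integrals of the computed interpolants at the member $I$. By Lemma~\ref{lem:truncation} and
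\eqref{eq:total-mass}, it suffices to prove
\begin{equation}\label{eq:goal}
|F_I-\hat F_I|\le Ce^{-(C_2+b)L}.
\end{equation}

\para{(i)}
By \eqref{eq:growth}, $|F(\sum_I\xi_i\psi_i)|\le Ce^{C\norm\xi_2}\le Ce^{\norm\xi_2^2/4}$.
So the amplitudes outside the boxes contribute at most
\[
Ce^{-C_\xi L/8}\,\EE\big[e^{3\norm\xi_2^2/8}\big]=C\,2^{\#I}e^{-C_\xi L/8}
\]
to $F_I$. This satisfies \eqref{eq:goal} if $C_\xi\ge8(C_2+b+1)$. We then fix $\eta$ by
Lemma~\ref{lem:holomorphy}.

\para{(ii)}
Continue the nodes $0,\frac1M,\dots,1$ to an infinite sequence in $[0,1]$. By the
Hermite--Genocchi formula, $\Phi[\beta]$ is an average of $\partial^\beta\Phi/\beta!$ over
$[0,1]^D$. Lemma~\ref{lem:holomorphy} and Cauchy's estimate give
$|\Phi[\beta]|\le e^{C\sqrt L}4^{-\norm\beta_1}$. The Newton polynomials are bounded by one
on $[0,1]^D$, and the full Newton series converges to $\Phi$ there. Therefore
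\[
|\Phi-\Pi\Phi|\le e^{C\sqrt L}\,2^{-M}\sum_{\beta}2^{-\norm\beta_1}=e^{C\sqrt L}\,2^{D-M}.
\]
The amplitude boxes have total volume at most $\cE^C=e^{o(L)}$. So this error satisfies
\eqref{eq:goal} if $C_M$ is large.

\para{(iii)}
At each node, $\sum_i|\xi_i|\le C\sqrt{KL}\le L$, and real translates of atoms are atoms. So
Lemma~\ref{lem:solver} applies. A divided difference in \eqref{eq:newton} amplifies errors in
the values by at most $(2M)^M$, and by (C1) there are at most $\cE^C$ multi-indices $\beta$.
The solver thus contributes at most $e^{CL\log L-L^2}$, which completes \eqref{eq:goal}.

\para{(iv)}
The output is a sum over the cells and over the pairs $\beta'\le\beta$ in \eqref{eq:newton}.
By Lemma~\ref{lem:cells} and (C1), it has at most $\cE^C$ terms. The terms are generated by
nested loops whose state consists of $L^C$ numbers, and each is computed from this state with
$L^C$ operations. So the cost is $\cE^C$, and accumulating the terms one by one needs memory
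$L^C$. The choice $L=\lceil b^{-1}\log(C/\epsilon)\rceil$ gives \eqref{eq:cost}.
\end{proof}

\begin{remark}\label{rem:discussion}
\begin{enumerate}
\item The smoothness $\nu$, the variance and the correlation length enter \eqref{eq:cost}
only through $C$. No smallness of the variance is needed, since the amplitudes $\xi_i$ are
integrated over their whole relevant range.
\item The dimension is essential in \eqref{eq:planar}. An atom of amplitude $A_i$ has to be
resolved by about $A_i^d$ cubes in dimension $d$, whereas the Gaussian density controls
$\sum_iA_i^2$. For $d=3$, this estimate loses a power of $L$ per move, which (C2) does not
allow.
\item The cubature weights are signed and large, so an implementation would need extended
precision.
\end{enumerate}
\end{remark}

\section{Optimal Control and Budgeting}\label{sec:control}

Theorem~\ref{thm:moments} provides the matrix entries of $H$ and $\overline S$ in piecewise
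polynomial bases. It remains to show that few basis functions suffice. The states are rough,
but the optimal control turns out to be smooth away from $\partial\cD$. From now on, constants
may also depend on $\lambda$, $\bd$ and the order $r$.

\begin{lemma}[Regularity of the Control]\label{lem:regularity}
Under Assumption~\ref{ass:ocp}, we have $\bz^*\in\rH^1(\cD)$ and
$(x_m(1-x_m))^r\partial_m^r\bz^*\in\rL^2(\cD)$ for all $r\in\NN$ and $m\in\{1,2\}$.
\end{lemma}

\begin{proof}
By Fernique's theorem, $e^{\norm\by_\infty}$ has finite moments of all orders. So $H$ and
$\overline S$ map $\rL^2$ boundedly into $\rH^1_0$, and \eqref{eq:optimality} gives the first
claim.

Choose $\chi\in C_c^\infty(\RR)$ with $\chi(s)=s(1-s)$ on $[0,1]$, and let $\phi_\zeta$ be the
flow of $\chi(x_m)e_m$ on $\RR^2$, for small real $\zeta$. It preserves $\cD$, and
$U_\zeta w=w\circ\phi_\zeta$ is an isomorphism of $\rL^2(\cD)$. Moreover,
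\[
U_\zeta S(Y)U_\zeta^{-1}=S_\zeta(Y\circ\phi_\zeta),
\]
where $S_\zeta(\tilde Y)$ is the map $f_V\mapsto\tilde u$ defined by \eqref{eq:transported}
with $V=\phi_\zeta-\mathrm{id}$. This operator on $\rL^2$ is a smooth function of $\zeta$ and
of $\tilde Y\in C(\overline\cD;\RR)$. Its derivatives of order $a$ are bounded by
$C_a\exp(C_a\norm{\tilde Y}_\infty)$.

The field $\by\circ\phi_\zeta$ is not smooth in $\zeta$, so we change the coupling. With a
white noise $\mathcal W$ on $\RR^2\times(0,\infty)$, let
\[
\by_\zeta(x)=\int\mathsf k_\zeta(x,w,t)\,d\mathcal W,
\qquad
\mathsf k_\zeta=\mathsf k\big(\phi_\zeta(x),\phi_\zeta(w),t\big)\sqrt{\det\nabla\phi_\zeta(w)} .
\]
A substitution in \eqref{eq:factorization} shows that $\by_\zeta$ has the law of
$\by\circ\phi_\zeta$. We have $|\phi_\zeta(x)-\phi_\zeta(w)|\ge c|x-w|$ and
$|\partial_\zeta^a(\phi_\zeta(x)-\phi_\zeta(w))|\le C_a|x-w|$. Differentiating
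\eqref{eq:kernel} therefore gives
\[
|\partial_\zeta^a\mathsf k_\zeta|+t\,|\nabla_x\partial_\zeta^a\mathsf k_\zeta|
\le C_a\,t^{\nu-3/2}e^{-\kappa^2t^2/4}e^{-c|x-w|^2/t^2}.
\]
Hence the mean square derivatives $\partial_\zeta^a\by_\zeta(x)$ exist. The variance of their
increments between $(\zeta,x)$ and $(\zeta',x')$ is at most
\begin{multline*}
C_a|\zeta-\zeta'|^2+C_a\int_0^\infty t^{2\nu-1}e^{-\kappa^2t^2/2}
\min\Big\{1,\frac{|x-x'|^2}{t^2}\Big\}\,dt\\
\le C_a\big(|\zeta-\zeta'|+|x-x'|\big)^{\min\{\nu,1\}} .
\end{multline*}
By Kolmogorov's criterion, these Gaussian fields have jointly continuous versions, and each is
the $\zeta$-derivative of the previous one. By Fernique's theorem, their suprema have finite
exponential moments of all orders.

We may thus differentiate under the expectation, and we conclude that
\[
U_\zeta HU_\zeta^{-1}=\EE\big[S_\zeta(\by_\zeta)^2\big]
\qquad\text{and}\qquad
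U_\zeta\overline SU_\zeta^{-1}=\EE\big[S_\zeta(\by_\zeta)\big]
\]
are smooth in $\zeta$ in the operator norm. Since $\bd$ is smooth, so is the $\rL^2$-valued map
\[
\zeta\mapsto U_\zeta\bz^*=(\lambda+U_\zeta HU_\zeta^{-1})^{-1}\,
(U_\zeta\overline SU_\zeta^{-1})\,U_\zeta\bd .
\]
Its derivatives at $\zeta=0$ show $(\chi\partial_m)^a\bz^*\in\rL^2$ for all $a$. Finally,
$\chi^r\partial_m^r$ is a combination of the operators $(\chi\partial_m)^a$, $a\le r$, with
polynomial coefficients.
\end{proof}

\begin{theorem}[$\epsilon$-Cost of the Optimal Control]\label{thm:control}
Let $\sigma,\nu,\kappa,\lambda>0$, and suppose Assumption~\ref{ass:ocp}. For every $a>0$ there
are a constant $C_a$ and a deterministic algorithm which, given $0<\epsilon<1$, computes a
piecewise polynomial $\bz_\epsilon$ with
\[
\norm{\bz_\epsilon-\bz^*}_{\rL^2(\cD)}\le\epsilon
\]
in at most $C_a\,\epsilon^{-a}$ operations.
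\end{theorem}

\begin{proof}
Fix an integer $r\ge7/a$. We may assume that $\epsilon$ is small, and it suffices to reach the
error $C\epsilon$. We first choose the space and then compute the Galerkin solution.

\para{(i)}
Divide $[0,1]$ at the points $2^{-\ell}$ and $1-2^{-\ell}$ for
$1\le\ell\le\lceil\log_2(1/\epsilon)\rceil$. Split each interval except the two outermost into
$\lceil\epsilon^{-1/r}\rceil$ equal parts. Let $X$ be the space of functions which have degree
less than $r$ in each variable on each rectangle of the product mesh. Then
\[
\dim X\le C\epsilon^{-2/r}\log^2(1/\epsilon).
\]
The $\rL^2$ projection onto $X$ is the product $P=P_1P_2$ of univariate projections. The inner
intervals have length at most $C\epsilon^{1/r}x_m(1-x_m)$ at each of their points, and the
outermost ones have length at most $\epsilon$. The Bramble--Hilbert lemma and
Lemma~\ref{lem:regularity} give
\[
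\norm{\bz^*-P\bz^*}_{\rL^2}\le\sum_m\norm{\bz^*-P_m\bz^*}_{\rL^2}\le C\epsilon .
\]
Piecewise interpolation gives $\bd_X\in X$ with $\norm{\bd-\bd_X}_{\rL^2}\le C\epsilon$. Since
$H$ is bounded and positive semidefinite, C\'ea's lemma shows that the solution $\bz_X\in X$ of
\begin{equation}\label{eq:galerkin}
(\lambda+PH)\bz_X=P\overline S\bd_X
\end{equation}
satisfies $\norm{\bz_X-\bz^*}_{\rL^2}\le C\epsilon$.

\para{(ii)}
We use the orthonormal basis of $X$ which consists of Legendre polynomials on the mesh
rectangles. Their sides are at least $\epsilon^2/4$, so each basis function is a box datum
times a factor of at most $C\epsilon^{-2}$. Up to these factors, the matrix entries of $H$ and
$\overline S$ are instances of Problem~\ref{prob:moments} with $q=1$. We apply
Theorem~\ref{thm:moments} with accuracy $\epsilon^8$. As $\dim X\le C\epsilon^{-3}$, both
matrices are then known up to $C\epsilon$ in the spectral norm. So the solution
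$\bz_\epsilon$ of the perturbed system \eqref{eq:galerkin} is within $C\epsilon$ of $\bz_X$.
Assembly and Gaussian elimination take at most
\[
(\dim X)^2\,\epsilon^{-o(1)}+C(\dim X)^3\le C\epsilon^{-7/r}\le C\epsilon^{-a}
\]
operations.
\end{proof}

Clipping $\bz_\epsilon$ at the bounds which define $Z$ makes it admissible and does not
increase the error. An algorithm stores at most one new number per operation. Choosing
$a=1/\delta$, we obtain the counterpart of \eqref{eq:known}.

\begin{corollary}[Error Control by Resources]\label{cor:budget}
Under the assumptions of Theorem~\ref{thm:control}, for every $\delta>0$ there is $C_\delta$
such that, with $\mathrm T_0\ge1$ operations on one processor and memory
$\mathrm{Mem}_0\ge1$, one can compute a control $\bz$ with
\[
\norm{\bz-\bz^*}_{\rL^2(\cD)}\le C_\delta\,\min\{\mathrm T_0,\mathrm{Mem}_0\}^{-\delta}.
\]
\end{corollary}

This does not contradict \eqref{eq:known}, which concerns one method, with random samples on
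uniformly refined meshes. It shows that the two exponents in \eqref{eq:known} belong to that
method and not to the control problem.

\section{Outlook and Conclusion}\label{sec:outlook}

We have shown that the log-normal Mat\'ern diffusion problem on the unit square has no
algebraic cost barrier, however rough the field is. For box data, moments of its outputs cost
$\epsilon^{-o(1)}$ operations (Theorem~\ref{thm:moments}). For a smooth target, a positive
cost factor and inactive constraints, the optimal control costs $O(\epsilon^{-a})$ operations
for every $a>0$ (Theorem~\ref{thm:control}). The gain comes from analyticity in the positions
of the random variables, which is not visible in the decay of their amplitudes.

Several questions remain open. The constants are large and depend on all model parameters,
including $\lambda$, and the exponent in \eqref{eq:cost} tends to zero very slowly. We have
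not implemented the method and do not expect it to compete with MLSGD at the tolerances
of~\cite{BS}. A low order version might still be useful as a control variate. Our proof does
not cover three dimensions, for the reason given in Remark~\ref{rem:discussion}. Nor does it
cover active constraints, where the control has kinks along a free boundary which the
axis-parallel meshes of Section~\ref{sec:control} do not resolve. Lastly, we do not know
whether \eqref{eq:cost} can be improved to a power of $\log(1/\epsilon)$.

\begin{thebibliography}{99}

\bibitem{BS} N.~Baumgarten and D.~Schneiderhan, ``Multilevel stochastic gradient descent for
optimal control under uncertainty,'' arXiv:2506.02647, 2025.

\bibitem{TSGU} A.~L.~Teckentrup, R.~Scheichl, M.~B.~Giles, and E.~Ullmann, ``Further analysis
of multilevel Monte Carlo methods for elliptic PDEs with random coefficients,''
\emph{Numer. Math.}, vol.~125, 2013.

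\bibitem{BKS} N.~Baumgarten, R.~Kutri, and R.~Scheichl, ``A budgeted multi-level Monte Carlo
method for full field estimates of multi-PDE problems,'' arXiv:2506.01644, 2025.

\bibitem{VBV} A.~Van~Barel and S.~Vandewalle, ``Robust optimization of PDEs with random
coefficients using a multilevel Monte Carlo method,'' \emph{SIAM/ASA J. Uncertain. Quantif.},
vol.~7, 2019.

\bibitem{MNT} M.~Martin, F.~Nobile, and P.~Tsilifis, ``A multilevel stochastic gradient method
for PDE-constrained optimal control problems with uncertain parameters,'' arXiv:1912.11900,
2019.

\bibitem{BGSV} N.~Baumgarten, P.~A.~Guth, D.~Schneiderhan, and T.~Vanzan, ``Multilevel
stochastic gradient descent for risk-averse PDE-constrained optimization,'' arXiv:2606.09291,
2026.

\bibitem{B26} N.~Baumgarten, ``Optimized multilevel sampling methods under resource
constraints,'' arXiv:2608.25958, 2026.

\bibitem{HS} L.~Herrmann and C.~Schwab, ``Multilevel quasi-Monte Carlo integration with
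product weights for elliptic PDEs with lognormal coefficients,'' \emph{ESAIM Math. Model.
Numer. Anal.}, vol.~53, 2019.

\bibitem{GVB} P.~A.~Guth and A.~Van~Barel, ``Multilevel quasi-Monte Carlo for optimization
under uncertainty,'' \emph{Numer. Math.}, vol.~154, 2023.

\bibitem{BCDM} M.~Bachmayr, A.~Cohen, R.~DeVore, and G.~Migliorati, ``Sparse polynomial
approximation of parametric elliptic PDEs. Part II: lognormal coefficients,'' \emph{ESAIM
Math. Model. Numer. Anal.}, vol.~51, 2017.

\bibitem{DNSZ} D.~D\~ung, V.~K.~Nguyen, C.~Schwab, and J.~Zech, \emph{Analyticity and Sparsity
in Uncertainty Quantification for PDEs with Gaussian Random Field Inputs}. Lecture Notes in
Mathematics 2334, Springer, 2023.

\bibitem{KNPSW} F.~Y.~Kuo, D.~Nuyens, L.~Plaskota, I.~H.~Sloan, and G.~W.~Wasilkowski,
``Infinite-dimensional integration and the multivariate decomposition method,'' \emph{J.
Comput. Appl. Math.}, vol.~326, 2017.

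\bibitem{NN} D.~T.~P.~Nguyen and D.~Nuyens, ``MDFEM: Multivariate decomposition finite element
method for elliptic PDEs with lognormal diffusion coefficients using higher-order QMC and
FEM,'' \emph{ESAIM Math. Model. Numer. Anal.}, vol.~55, 2021.

\bibitem{BCM} M.~Bachmayr, A.~Cohen, and G.~Migliorati, ``Representations of Gaussian random
fields and approximation of elliptic PDEs with lognormal coefficients,'' \emph{J. Fourier
Anal. Appl.}, vol.~24, 2018.

\bibitem{BN} F.~Bonizzoni and F.~Nobile, ``Perturbation analysis for the Darcy problem with
log-normal permeability,'' \emph{SIAM/ASA J. Uncertain. Quantif.}, vol.~2, 2014.

\bibitem{PW} L.~Plaskota and G.~W.~Wasilkowski, ``Tractability of infinite-dimensional
integration in the worst case and randomized settings,'' \emph{J. Complexity}, vol.~27, 2011.

\bibitem{DG} M.~Duerinckx and A.~Gloria, ``Analyticity of homogenized coefficients under
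Bernoulli perturbations and the Clausius--Mossotti formulas,'' \emph{Arch. Ration. Mech.
Anal.}, vol.~220, 2016.

\bibitem{CK} P.~B.~Callahan and S.~R.~Kosaraju, ``A decomposition of multidimensional point
sets with applications to $k$-nearest-neighbors and $n$-body potential fields,'' \emph{J.
ACM}, vol.~42, 1995.

\bibitem{GR} L.~Greengard and V.~Rokhlin, ``A fast algorithm for particle simulations,''
\emph{J. Comput. Phys.}, vol.~73, 1987.

\bibitem{Hepp} K.~Hepp, ``Proof of the Bogoliubov--Parasiuk theorem on renormalization,''
\emph{Comm. Math. Phys.}, vol.~2, 1966.

\bibitem{CSZ} A.~Cohen, C.~Schwab, and J.~Zech, ``Shape holomorphy of the stationary
Navier--Stokes equations,'' \emph{SIAM J. Math. Anal.}, vol.~50, 2018.

\bibitem{Schwab} C.~Schwab, \emph{$p$- and $hp$-Finite Element Methods}. Oxford University
Press, 1998.

\end{thebibliography}

\end{document}
% Typographical correction: in the statement of Lemma 5.1(c), read \Lambda for \Lamb.
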